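# How Many Bandwidths Does a Class Need? Exact Rates for Discriminant Analysis with Smooth Likelihood Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kernel discriminant analysis usually represents each class by one density estimate. Ghosh, Chaudhuri and Sengupta argued that a class should be smoothed differently against different competitors. This article determines when that is necessary. We consider densities on the unit cube that are bounded away from zero and infinity, with equal priors and equal sample sizes. The densities need not be smooth. Each pair of classes has a log likelihood ratio with its own Hölder exponent $\beta$ and margin exponent $\alpha$, where $\alpha\le\min(1,1/\beta)$ or $\alpha=1$. The lower bounds require the constant defining the model to be sufficiently large.

We first construct a kernel estimate which, used with one bandwidth per pair, attains the minimax rate over all classifiers. We then find the exact minimax rate over all rules that compute one score from each class's own sample and choose the largest. The two rates agree for two classes and can differ polynomially for three. This follows from a characterization of the rates attainable under any pattern of sharing such scores among comparisons. To be rate optimal in all its comparisons, a class needs exactly one score for each distinct smoothness that it faces. When the smoothness is only known to lie in a finite list and $\alpha\in\{0,1\}$, the worst-case price of using one score is that the dimension $d$ is replaced by $(2+\alpha)d$. The optimal shared scores are multi-scale.

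**Keywords and Phrases :** adaptation, exponential tilting, majority voting, margin condition, minimax rates, multi-scale score, pairwise classification.

## 1 Introduction

In discriminant analysis with $J$ equally likely classes, the Bayes rule assigns an observation $\mathbf x$ to the class with the largest density $f_j(\mathbf x)$. A common way to imitate it is to estimate each density from the sample of its own class and compare the estimates. A bandwidth that suits density estimation may then be a poor one for classification (see e.g., Ghosh and Chaudhuri, 2004; Hall and Kang, 2005).

Ghosh, Chaudhuri and Sengupta (2006) went further. They held that the right amount of smoothing for a class depends on the observation and on the competing class. They therefore treated the classes two at a time, examined many scales, and combined the outcomes by voting (Friedman, 1996). Their evidence for pair-specific smoothing was empirical. It leaves open whether a sufficiently good single estimate for each class, perhaps one using many scales, could do equally well.

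To settle this, we allow each class an arbitrary *score*, that is, any function of $\mathbf x$ and of its own sample. The score may use all parameters of the model and random numbers common to all classes. In a model with bounded densities and smooth log likelihood ratios, specified in Section 2.1, we prove the following.

(i) A suitable kernel estimate with pair-specific bandwidths is minimax rate optimal among all classifiers, however rough the densities are.

(ii) When scores are shared among comparisons, the attainable rates are described exactly by finitely many inequalities. These give the minimax rate with one score per class, the number of scores a class needs, and the price of unknown smoothness.

For two classes, the benchmark rate $n^{-\beta(1+\alpha)/(2\beta+d)}$ is due to Audibert and Tsybakov (2007), who attained it by local polynomial regression on the pooled sample. The margin condition goes back to Mammen and Tsybakov (1999). Kelsall and Diggle (1995) noted that a common bandwidth can cancel bias in a ratio of kernel estimates. Kpotufe (2017) obtained rates that depend only on a Lipschitz-type condition on the ratio.

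Classifiers built from one function per class were studied by Goldberg (2006) in the setting of PAC learning. Long, Servedio and Simon (2007) constructed a problem that such classifiers cannot solve although unrestricted ones can. Our lower bound is in the spirit of that work, which does not give rates over smoothness classes. Sources of the other tools are given where they are used. The proofs of the theorems are in the Appendix.

## 2 Classification with pair-specific bandwidths

### 2.1 The model

Let $\|\lambda\|_\beta$ be the usual Hölder norm on $[0,1]^d$. It controls the derivatives up to order $\lceil\beta\rceil-1$ and the Hölder constants, of exponent $\beta-\lceil\beta\rceil+1$, of the highest ones. Fix $L\ge1$. Let $\mathcal M(\beta,\alpha)$ consist of the pairs $(f,g)$ of probability densities on $[0,1]^d$ with values in $[1/L,L]$ for which $\lambda=\log(f/g)$ satisfies

$$\|\lambda\|_\beta\le L,\qquad \mathrm{vol}\{0<|\lambda|\le t\}\le Lt^\alpha\quad\text{for all }t>0 .$$

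Throughout the article, every pair of exponents satisfies

$$\beta>0,\quad\text{and either}\quad 0\le\alpha\le\min(1,1/\beta)\quad\text{or}\quad\alpha=1. \tag{1}$$

The value $\alpha=0$ imposes no margin restriction, and $\alpha=1$ corresponds to densities that cross transversally. Both values are allowed with every $\beta$.

The $J$-class model consists of all $(f_1,\dots,f_J)$ with $(f_i,f_j)\in\mathcal M(\beta_{ij},\alpha_{ij})$ for every pair $\{i,j\}$. We assume that $\beta_{ik}\ge\min(\beta_{ij},\beta_{jk})$ for distinct $i,j,k$, which is natural because log ratios add. The priors are equal, and there are $n$ independent observations from each class. The *excess risk* of a classifier is its expected misclassification probability minus the Bayes risk.

The letters $c$ and $C$ denote positive constants that do not depend on $n$ or on the densities. The lower bounds hold for $L\ge L_0$, where $L_0$ depends only on $d$, the exponents and the number of comparisons. All risk bounds are for sufficiently large $n$.

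### 2.2 A kernel estimate whose bias cancels between classes

Let $K$ be a bounded density supported in $[-1,1]^d$ and bounded away from zero near the origin. Put $K_h(\mathbf u)=h^{-d}K(\mathbf u/h)$. Given a sample $\mathbf x_1,\dots,\mathbf x_n$ from $f$, let $\hat q$ minimize the convex function

$$\frac1n\sum_{k=1}^nK_h(\mathbf x_k-\mathbf x)\,e^{-q(\mathbf x_k)}+\int_{[0,1]^d}K_h(\mathbf y-\mathbf x)\,q(\mathbf y)\,d\mathbf y \tag{2}$$

over polynomials $q$ of degree at most $p$. Define $\hat f_h(\mathbf x)=\exp\hat q(\mathbf x)$, and set $\hat f_h(\mathbf x)=1$ if there is no unique minimizer. We always take $p+1$ to be at least as large as every $\beta$ under consideration.

For $p=0$ this is the ordinary kernel estimate, renormalized at the boundary. Criterion (2) is a local version of the one used in raking and entropy balancing (Deville and Särndal, 1992; Hainmueller, 2012). It differs from local likelihood (Hjort and Jones, 1996; Loader, 1996) in that the exponential weights the data. As a result, multiplying $f$ by $e^{q_0}$, for a polynomial $q_0$ of degree at most $p$, shifts the population minimizer by exactly $q_0$. Two estimates may thus be badly biased while their ratio is accurate.

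**Theorem 2.1 :** *Let $(f,g)\in\mathcal M(\beta,\alpha)$. For all $\mathbf x\in[0,1]^d$ and $h,u\in(0,1]$,*

$$P\left\{\left|\log\frac{\hat f_h(\mathbf x)}{\hat g_h(\mathbf x)}-\log\frac{f(\mathbf x)}{g(\mathbf x)}\right|>Ch^\beta+u\right\}\le C\exp(-c\,nh^du^2),$$

*where $c$ and $C$ depend only on $d$, $p$, $K$ and $L$.*

### 2.3 Optimality of pairwise voting

Compare classes $i$ and $j$ by the sign of $Z_h=\sqrt{nh^d}\,\log\{\hat f_{ih}(\mathbf x)/\hat f_{jh}(\mathbf x)\}$ at a bandwidth $h=h_{ij}$. Assign $\mathbf x$ to a class with the largest number of wins. Put

$$r_0=\min_{i\ne j}\frac{\beta_{ij}(1+\alpha_{ij})}{2\beta_{ij}+d}.$$

**Theorem 2.2 :** *Consider the $J$-class model.*

*(a) With $h_{ij}=n^{-1/(2\beta_{ij}+d)}$, the excess risk is at most $Cn^{-r_0}$.*

*(b) If $L\ge L_0$, every classifier has maximal excess risk at least $cn^{-r_0}$.*

*(c) Let $h_{ij}(\mathbf x)$ be the smallest $h\in\{1,\frac12,\frac14,\dots\}$ with $nh^d\ge\log^2n$ and $|Z_h|>\tau\sqrt{\log n}$, or $1$ if there is none. If $\tau$ is large enough in terms of $d$, $p$, $K$ and $L$, the excess risk is at most $C(\log n/n)^{r_0}$.*

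The rule in (c) does not use the exponents. It resembles the P-value type measure of Ghosh *et al.* (2006), and its bandwidth depends on both the pair and the observation. Stopping at the first significant scale is a known device for nearest neighbor rules (Balsubramani *et al.*, 2019; Cai and Wei, 2021).

## 3 Sharing a score among several comparisons

### 3.1 The attainable rates

We describe a pattern of sharing by a finite graph without loops, in which parallel edges are allowed. Each vertex $v$ carries a measurable real *score* $T_v(\mathbf x,S,U)$. Here $S$ is a sample of size $n$, and $U$ is a random element common to all scores and independent of the data.

Each edge $e=\{v,v'\}$ carries a two-class model $\mathcal M(\beta_e,\alpha_e)$. On this edge, one class supplies the sample for $T_v$ and the other supplies the sample for $T_{v'}$. The larger score wins, and ties are settled by a fixed ordering of the vertices. Let $R_e$ be the maximal two-class excess risk on $e$.

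Fully pair-specific smoothing corresponds to disjoint edges. One score per class corresponds to the complete graph on $J$ vertices. Two classes with unknown exponents correspond to parallel edges.

Consider target rates $n^{-\rho_e}$ with $\rho_e>0$, and put $s_e=\rho_e/(1+\alpha_e)$. For edges $e,e'$ in the same component, possibly equal, let $s(e,e')$ be the largest $s$ such that $e$ and $e'$ lie in one component of the subgraph formed by the edges $\{k:s_k\ge s\}$. Define

$$\Lambda(\rho)=\max_{e,e'}\left\{\frac d{\beta_e}\cdot\frac{\rho_e+s(e,e')}{2+\alpha_e}+2\cdot\frac{\rho_{e'}+s(e,e')}{2+\alpha_{e'}}\right\}, \tag{3}$$

where the maximum is over all such ordered pairs. Note that $\Lambda(t\rho)=t\Lambda(\rho)$ for $t>0$.

**Theorem 3.1 :** *Suppose that the exponents satisfy (1), that $L\ge L_0$, and that $\Lambda(\rho)=1$.*

*(a) There are scores with $R_e\le Cn^{-\rho_e}$ for every edge $e$.*

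*(b) Every system of scores has $R_e\ge cn^{-\rho_e}$ for at least one edge $e$.*

*Consequently, for arbitrary positive $\rho$, the bounds $R_e=O(n^{-\rho_e})$ can hold simultaneously if and only if $\Lambda(\rho)\le1$.*

The terms of (3) with $e=e'$ give the usual minimax restrictions. Each of the other terms combines the bias of one comparison with the variance of another. The two comparisons need not involve a common score, as long as a chain of comparisons links them.

### 3.2 A multi-scale score

The scores in (a) have one integer *digit* for each distinct value $s$ among the $s_e$. For such an $s$, put

$$b=n^{-s},\qquad t_k=(b\,n^{-\rho_k})^{1/(2+\alpha_k)}. \tag{4}$$

In each component of the subgraph $\{k:s_k\ge s\}$, take the bandwidth $h=\min_k t_k^{1/\beta_k}$, the minimum being over the edges of that component. Each vertex of the component computes from its own sample the digit

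$$\left\lfloor b^{-1}\log\hat f_h(\mathbf x)+U\right\rfloor ,$$

where $U$ is uniform on $[0,1]$. Vertices that meet no edge of the subgraph use the digit $0$.

The digits are listed in increasing order of $s$ and compared lexicographically. This defines real scores, since every countable linear order embeds in the real line. The randomization is only a convenience, and the proof shows how to remove it.

The early digits are rounded coarsely. They settle clear cases and usually tie in close ones, so that their noise seldom prevents a later digit from deciding at a better bandwidth. Rounding with a common random offset is a standard tool in replicable learning (Impagliazzo *et al.*, 2022).

## 4 Inadequacy of one score per class

### 4.1 Overall misclassification rate

Call a $J$-class rule *class-wise* if it chooses the largest of $T_1(\mathbf x,S_1,U),\dots,T_J(\mathbf x,S_J,U)$, where $S_j$ is the sample from class $j$. This includes kernel rules with any bandwidth selector that works within a class, whether or not the bandwidth depends on $\mathbf x$.

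Regard the pairs of classes as edges of the complete graph. Let $\bar\alpha(e,e')$ be the smallest $a$ such that $e$ and $e'$ lie in one component of the subgraph $\{k:\alpha_k\le a\}$. Define $r_1$ by

$$\frac1{r_1}=\max_{e,e'}\ \frac{2+\bar\alpha(e,e')}{1+\bar\alpha(e,e')}\left\{\frac d{\beta_e(2+\alpha_e)}+\frac2{2+\alpha_{e'}}\right\}. \tag{5}$$

**Theorem 4.1 :** *In the $J$-class model with $L\ge L_0$, the minimax excess risk over class-wise rules lies between $cn^{-r_1}$ and $Cn^{-r_1}$.*

The maximum of the terms with $e=e'$ in (5) is $1/r_0$. Hence $r_1=r_0$ when $J=2$. The same holds when all pairs have a common $\alpha$ or a common $\beta$.

In general, since $\bar\alpha(e,e')\ge\alpha_e$, each term of (5) is at most $(d/\beta_e+2+\alpha_e)/(1+\alpha_e)$. Therefore $1/r_1\le1/r_0+1/2$.

This bound is attained with three classes. Take $d=4$. Let classes 1 and 2 differ smoothly but possibly faintly, with $(\beta_{12},\alpha_{12})=(4,0)$. Let class 3 have $(\beta,\alpha)=(1,1)$ against both. Table 4.1 gives the resulting orders.

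Table 4.1 : Minimax orders in the three-class example

| Classifiers | Excess risk | Sample size for excess risk $\varepsilon$ |
|---|---|---|
| Unrestricted | $n^{-1/3}$ | $\varepsilon^{-3}$ |
| Estimate (2) with pair-specific bandwidths | $n^{-1/3}$ | $\varepsilon^{-3}$ |
| Best class-wise rule | $n^{-2/7}$ | $\varepsilon^{-7/2}$ |

### 4.2 The number of scores that a class needs

**Corollary 4.2 :** *In the setting of Theorem 3.1, all edges can simultaneously attain their own minimax rates $n^{-\beta_e(1+\alpha_e)/(2\beta_e+d)}$ if and only if $\beta_e$ is constant on each component of the graph.*

Here $s_e=\beta_e/(2\beta_e+d)$, so that $s_ed/\beta_e+2s_e=1$. If $\beta_e$ is constant on components, every term of (3) equals $1$. Otherwise there are adjacent edges with $s_{e'}>s_e$. For them $s(e,e')=s_e$, and their term exceeds $1$. This proves the corollary.

Thus, for all pairwise comparisons to be rate optimal, class $i$ needs exactly as many scores as there are distinct values among $\{\beta_{ij}:j\ne i\}$. For $\beta_{ij}=\min(i,j)$, class $J$ needs $J-1$ scores, one for each competitor.

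### 4.3 Unknown smoothness

**Corollary 4.3 :** *Consider two classes, a finite list of models $\mathcal M(\beta_e,\alpha)$ satisfying (1), and $L\ge L_0$. One class-wise rule can attain the rates $n^{-(1+\alpha)s_e}$, $s_e>0$, in all these models if and only if*

$$\left\{2+\frac{(2+\alpha)d}{\beta_e}\right\}s_e+2(1+\alpha)\max_{e'}s_{e'}\le2+\alpha\qquad\text{for every }e. \tag{6}$$

For parallel edges, $s(e,e')=\min(s_e,s_{e'})$. Each term of (3) is then increasing in $s_{e'}$, and taking the largest $s_{e'}$ gives (6).

Now let $\alpha\in\{0,1\}$ and $s_e=\beta_e/(2\beta_e+\kappa d)$, which gives the optimal rate in dimension $\kappa d$. Then $\max s_{e'}$ is below $1/2$, and it approaches $1/2$ as larger exponents enter the list. So (6) holds for every finite list exactly when $\kappa\ge2+\alpha$. Ignorance of the competitor thus doubles the effective dimension when $\alpha=0$ and triples it when $\alpha=1$. By Theorem 2.2(c), choosing the bandwidth for the pair costs at most a logarithmic factor.

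Two limits on the scope should be noted. The lower bounds for scores do not cover tuning that uses the competitor's sample, such as joint cross-validation. We also make no claim for exponents outside (1).

## Appendix

On $\mathcal M(\beta,\alpha)$, $|f-g|$ is within constant factors of $|\lambda|$. Hence the two-class excess risk is within constant factors of

$$\int|\lambda(\mathbf x)|\,P\{\text{the less likely class wins at }\mathbf x\}\,d\mathbf x .$$

**Proof of Theorem 2.1 :** Write $q(\mathbf x+h\mathbf w)=\theta'\mathbf m(\mathbf w)$, where $\mathbf m$ is the vector of monomials of degree at most $p$. Let $\mu$ be the measure $K(\mathbf w)d\mathbf w$ restricted to $\{\mathbf w:\mathbf x+h\mathbf w\in[0,1]^d\}$. The expectation of (2) is

$$G_f(\theta)=\int\left\{f(\mathbf x+h\mathbf w)e^{-\theta'\mathbf m}+\theta'\mathbf m\right\}d\mu .$$

The measure $\mu$ dominates a fixed multiple of Lebesgue measure on a cube of fixed size with a corner at the origin. Since $fe^{-y}+y\ge|y|-C$, we get $G_f(\theta)\ge c\|\theta\|-C$, whereas $G_f(0)\le L$. Also, $G_f$ is strongly convex on bounded sets. It therefore has a unique minimizer $\theta_f$, with $\|\theta_f\|\le C$. These bounds are uniform in $\mathbf x$ and $h$, and they use only positive upper and lower bounds for $f$ on the window. Let $q_f$ be the corresponding polynomial.

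Write $\lambda=q_0+\delta$, where $q_0$ is the Taylor polynomial of degree $\lceil\beta\rceil-1$ at $\mathbf x$ and $|\delta|\le Ch^\beta$ on the window. Since $f=ge^\delta e^{q_0}$, we have $q_f=q_{ge^\delta}+q_0$. The gradient of $G_{ge^\delta}$ at $\theta_g$ is $O(h^\beta)$, so strong convexity gives $\|\theta_{ge^\delta}-\theta_g\|\le Ch^\beta$. Thus

$$|q_f(\mathbf x)-q_g(\mathbf x)-\lambda(\mathbf x)|\le Ch^\beta .$$

The entries of the gradient and Hessian of (2) at $\theta_f$ are averages of independent variables whose sizes and variances are $O(h^{-d})$. By Bernstein's inequality, outside an event of probability $C\exp(-cnh^d)$, the Hessian at $\theta_f$ is at least $cI$. Since $\mathbf m$ is bounded on the window, the Hessian is then at least $c_1I$ on the unit ball around $\theta_f$. Outside a further event of probability $C\exp(-cnh^du^2)$, the gradient at $\theta_f$ has norm less than $c_1u/4$.

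In that case (2) is larger on the sphere of radius $u/2$ around $\theta_f$ than at its center. By convexity, it has a unique minimizer, which lies inside that sphere. Applying the same argument to $g$ completes the proof.

We record a consequence. Let $W$ be the absolute error appearing in Theorem 2.1, and put $\bar W=\min(W,1)$. Suppose that

$$h^\beta\le t\quad\text{and}\quad nh^dt^2\ge1. \tag{7}$$

Then $P(\bar W\ge u)\le Ce^{-cu^2/t^2}$ for all $u>0$. Since $|\lambda|\le L$, it follows that

$$P(W\ge|\lambda|/2)\le Ce^{-c\lambda^2/t^2},\qquad E\left[\bar W\,I\{W\ge|\lambda|/2\}\right]\le Ct\,e^{-c\lambda^2/t^2}. \tag{8}$$

Splitting the range of $|\lambda|$ at $t,2t,4t,\dots$ and using the margin condition gives

$$\int|\lambda|e^{-c\lambda^2/t^2}d\mathbf x\le Ct^{1+\alpha}. \tag{9}$$

**Proof of Theorem 2.2 (a) and (c) :** Suppose that the vote selects $j$ while $i\ne j$ is a Bayes class. Then $j$ beats $i$, or $j$ beats some class that beats $i$, since otherwise $i$ would have more wins than $j$ (Landau, 1953). So $f_i-f_j$ is at most the sum of the density differences over the wrongly decided pairs. It is therefore enough to bound the two-class excess risks.

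For (a), apply (7)–(9) with $t=n^{-\beta/(2\beta+d)}$.

For (c), put $\sigma_h=\tau\sqrt{\log n/(nh^d)}$ and fix $\mathbf x$. For large $\tau$, Theorem 2.1 shows that with probability $1-O(1/n)$ we have $W\le Ch^\beta+\sigma_h/4$ at all candidate bandwidths. Let $h^*$ be the largest candidate with $Ch^\beta\le\sigma_h/4$. Then $\sigma_{h^*}\le C(\log n/n)^{\beta/(2\beta+d)}$.

On the above event, $W\le\sigma_h/2$ for all $h\le h^*$, so every significant $Z_h$ with $h\le h^*$ has the correct sign. If $|\lambda(\mathbf x)|>2\sigma_{h^*}$, then $Z_{h^*}$ is significant. The two-class excess risk is thus at most $C(\sigma_{h^*}^{1+\alpha}+1/n)$, which proves (c).

**Proof of Theorem 3.1 (a) :** Consider one digit $s$ and one component, with bandwidth $h=t_k^{1/\beta_k}$. For each edge $e$ of the component, $h^{\beta_e}\le t_e$. Also $s\le s(k,e)$, so $\Lambda(\rho)=1$ gives $nh^dt_e^2\ge1$. Thus (7) holds on $e$ with $t=t_e$.

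Fix an edge $e$. Its endpoints use a common bandwidth at each digit $s\le s_e$. An error requires that the less likely class wins strictly at one of these digits, or that the digit $s_e$ is tied.

For reals $y<y'$, the probability that $\lfloor y/b+U\rfloor<\lfloor y'/b+U\rfloor$ is $\min\{1,(y'-y)/b\}$. Given the samples, a strict win by the less likely class therefore has probability at most $b^{-1}\bar W\,I\{W\ge|\lambda|\}$. By (8), (9) and (4), its contribution to the excess risk is at most

$$Ct_e^{2+\alpha_e}/b=Cn^{-\rho_e}.$$

At the digit $s_e$ we have $t_e=b$. A tie there requires $|\lambda|\le2b$ or $W\ge|\lambda|/2$. Its contribution is at most $Cb^{1+\alpha_e}=Cn^{-\rho_e}$. This proves (a).

To remove $U$, partition $[0,1]^d$ into cubes of side $1/N$. Evaluate the estimates at the center of the cube containing $\mathbf x$, and replace $U$ by the fractional part of $Nx_1$. Integration over a cube then reproduces the average over $U$. The functions $\lambda$ are uniformly equicontinuous, so the same bounds hold when $N$ is large enough in terms of $n$.

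**Constructions for the lower bounds.** The constants in these constructions do not depend on $L$. We take $L_0$ large enough to accommodate them.

*Normalization.* Let $\chi(\mathbf x)=(x_1-3/4)_+^N$, where $N$ is a large fixed integer exceeding all the $\beta$'s. For a function $\phi$ with $-C\le\phi\le0$, write

$$[\phi]=\exp(\phi+c_\phi\chi),$$

with $c_\phi\ge0$ chosen to make this a probability density. The constants $c_\phi$ are bounded. The derivative of the total mass with respect to $c_\phi$ is bounded below, so $|c_\phi-c_{\phi'}|\le C\int|\phi-\phi'|$. By the usual Hellinger bound,

$$\text{the total variation distance between }n\text{-samples from }[\phi]\text{ and }[\phi']\text{ is at most }C\sqrt n\,\|\phi-\phi'\|_{L^2}. \tag{10}$$

*Bumps.* Divide $[0,1/2]^d$ into $m^d$ equal cubic cells, indexed by $\nu$. The *core* of a cell is the concentric cube of half the side. Let $\omega_\nu$ be rescaled copies of one smooth function with values in $[0,1]$, supported inside the cell and equal to $1$ on its core. Then $\|\sum_\nu\pm\omega_\nu\|_\beta\le Cm^\beta$.

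*Ramps.* For $\zeta\in[0,1/2]$, put $\psi(\mathbf x)=\mathrm{sign}(x_1-\zeta)|x_1-\zeta|^{1/\alpha}$. For $\alpha=0$, put $\psi=0$. By (1), $\psi$ is Lipschitz and $\|\psi\|_\beta\le C$. For small $a>0$, we have $0\le\psi\le a/8$ when $\zeta\le x_1<\zeta+w$, where $w=(a/8)^\alpha$.

**Lemma A.1 :** *Let $a$ be small, and let $D$ be a function with $|D|\le3a$ that is constant on $\{x_1\ge1/2\}$. For all $o\in[-a/8,a/8]$ outside a set of one quarter the length of that interval, and for all real $\gamma$,*

$$\mathrm{vol}\{|\psi+o\pm D+\gamma\chi|\le t\}\le Ct^\alpha\qquad\text{for both signs and all }t>0 .$$

*If $D$ is constant, the same bound holds with $o=0$.*

**Proof :** There is nothing to prove for $\alpha=0$, so let $\alpha>0$.

On $\{x_1\ge3/4\}$, the function $F=\psi+o\pm D$ depends only on $x_1$ and satisfies $F\ge c_0$ and $|F'|\le C_0$. Wherever $|F+\gamma\chi|\le c_0/2$, we have $\gamma\chi\le-c_0/2$. Since $\chi'\ge4N\chi$, the derivative of $F+\gamma\chi$ there is at most $C_0-2Nc_0$, which is below $-1$ for large $N$. So the band $[-c_0/2,c_0/2]$ is crossed at most once, and this region contributes volume at most $Ct^\alpha$.

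On $\{x_1<3/4\}$ we have $\chi=0$. For constant $D$, the claim follows because the inverse of the ramp is $\alpha$-Hölder. For general $D$ and $t\ge a$, the set lies in $\{|\psi|\le5t\}$, which has volume at most $Ct^\alpha$.

For $t<a$, the set lies in $H=\{|\psi|\le5a\}$. Let $\mu$ be the sum of the images of Lebesgue measure on $H$ under $-\psi-D$ and $-\psi+D$. Its total mass is at most $Ca^\alpha$. By the Hardy–Littlewood maximal inequality, outside a set of values of $o$ of length $a/16$,

$$\mu[o-t,o+t]\le Ca^{\alpha-1}t\quad\text{for all }t>0 .$$

For $t<a$ this is at most $Ct^\alpha$, because $\alpha\le1$. This proves the lemma.

Each pair used below consists of two densities of the form $[\phi]$. Up to sign, its log ratio is a function as in Lemma A.1, with $\gamma$ and $\|D\|_\beta$ bounded. When $o$ is one of the values allowed by the lemma, the pair lies in $\mathcal M(\beta,\alpha)$, and we call it a *test pair*.

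**Lemma A.2 :** *A test pair $(f_i,f_j)$ for the exponents $(\beta_{ij},\alpha_{ij})$ extends to a member of the $J$-class model in which every other density is below $\min(f_i,f_j)$ on $\{x_1\le3/4\}$.*

**Proof :** Attach a class $\ell\ne j$ to $j$ if $\beta_{\ell j}>\beta_{ij}$, and to $i$ otherwise. Attach $j$ to itself. Put $\kappa_i=\kappa_j=0$, and $\kappa_\ell=A\ell$ for the other classes, where $A$ is a large constant. Let $f_\ell$ be proportional to $e^{\kappa_\ell x_1}$ times the density of the class to which $\ell$ is attached.

If $\ell$ and $\ell'$ are attached to the same class, their log ratio is linear. Otherwise it is a linear function plus or minus $\log(f_i/f_j)$, and the assumption on the $\beta$'s in Section 2.1 gives $\beta_{\ell\ell'}\le\beta_{ij}$. So all the smoothness conditions hold.

The normalizing constant of $f_\ell$ is of order $e^{\kappa_\ell}/(1+\kappa_\ell)$. For $\kappa_\ell>\kappa_{\ell'}$ we therefore have

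$$\log(f_\ell/f_{\ell'})=(\kappa_\ell-\kappa_{\ell'})(x_1-1)+O(\log A).$$

For large $A$, this is at most $-1$ on $\{x_1\le3/4\}$. On $\{x_1\ge3/4\}$ its derivative in $x_1$ is at least $1$, because $\log(f_i/f_j)$ has a bounded derivative there. The margin condition thus holds with exponent $1$, and hence with every smaller exponent. This proves the lemma.

**Proof of Theorem 2.2 (b) :** We use Assouad's argument. Take a pair $\{i,j\}$ attaining $r_0$, with exponents $(\beta,\alpha)$. Put $m=\lceil n^{1/(2\beta+d)}\rceil$ and $a=a_0m^{-\beta}$. By the pigeonhole principle, we can choose $\zeta$ so that the part $H$ of the cores with $\zeta\le x_1<\zeta+w$ has volume at least $cw$. Let $o$ be uniform on $[-a/8,a/8]$, and let $\eta_\nu$ be independent random signs. Set

$$f_i=[-2],\qquad f_j=\Big[-2+\psi+o+a\sum_\nu\eta_\nu\omega_\nu\Big],$$

and add the other classes as in Lemma A.2.

Reversing one sign $\eta_\nu$ changes each log density by $O(am^{-d/2})$ in $L^2$. For small $a_0$, it therefore changes the law of all the data by at most $1/2$ in total variation. It also switches the Bayes class on the part of $H$ in cell $\nu$, where every other decision costs at least $ca$. By Lemma A.1, both configurations belong to the model for at least half of the values of $o$.

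Average the excess risk over the configurations that belong to the model, and sum over the cells. This gives the lower bound $ca\,\mathrm{vol}(H)\ge cn^{-r_0}$.

**Proof of Theorem 3.1 (b) :** We construct a random point $\mathbf X$ and a closed cycle of samples such that, in each comparison along the cycle, the later density is the larger one at $\mathbf X$. Scores cannot increase all the way round a cycle, so some comparison must fail. The cycle can close because the density near $\mathbf X$ is also lowered in steps too small to be detected.

*Step 1 : Parameters.* Let $(e,e')$ attain the maximum in (3). Put $s=s(e,e')$, and define $b$, $t_e$ and $t_{e'}$ by (4). Then

$$t_e,\,t_{e'}\le b,\qquad n\,t_e^{d/\beta_e}\,t_{e'}^2=1. \tag{11}$$

Choose a path $v_0,\dots,v_q$ from an endpoint of $e$ to an endpoint of $e'$ whose edges $k_1,\dots,k_q$ satisfy $s_{k_i}\ge s$. The case $q=0$ is allowed. Put

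$$m=\lceil t_e^{-1/\beta_e}\rceil,\qquad M=2\lceil b/t_e\rceil,\qquad M'=\lceil Ab/t_{e'}\rceil,$$

where the constant $A$ is chosen in Step 4.

Let $\mathbf X$ be uniform on the union of the cores, and let $z$ be its cell. Given $\mathbf X$, take independent variables as follows: $V_z$ is uniform on $[0,b]$, and for $\nu\ne z$, $V_\nu$ is uniform on $[-b,3b]$ and $\eta_\nu$ is a random sign.

A step of size $a$ on an edge with margin exponent $\alpha$ will use the ramp with $w=(a/8)^\alpha$ and $\zeta=w\lfloor X_1/w\rfloor$. Then $0\le\psi(\mathbf X)\le a/8$, and $\zeta$ has at most $Ca^{-\alpha}$ possible values.

*Step 2 : Hiding the ramps along the path.* Let $\psi_i$ be the ramp for the edge $k_i$ with step size $b/(8q)$. Put $\Psi_i=\psi_1+\dots+\psi_i$ and $\Psi_0=0$. Regard these as functions of $x_1\in[0,1]$, and extend them linearly to $[-1,0]$ so that they vanish at $-1$. Their derivatives are uniformly bounded.

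Let $B$ be an independent Brownian motion on $[-1,1]$ with $B(-1)=0$. Given $\mathbf X$, condition it on the event

$$\sup|B|\le C_1,\qquad \Big|\int\Psi_i'\,dB\Big|\le C_1\quad\text{for all }i.$$

For large $C_1$, this event has probability at least $1/2$. Put $\Phi_i(\mathbf x)=B(x_1)+\Psi_i(x_1)-C_2$, where $C_2$ is large enough to make all the functions $\phi$ below negative.

For unconditioned $B$ and any functional $F\ge0$, the Cameron–Martin formula states that

$$E\,F(B)=E\Big[F(B+\Psi_i)\exp\Big(-\int\Psi_i'\,dB-\tfrac12\int\Psi_i'^2\Big)\Big].$$

The exponential is bounded below on the conditioning event. Hence the conditional law of each single $\Phi_i$, given $\mathbf X$, is at most $C$ times a law that does not depend on $\mathbf X$.

*Step 3 : The cycle.* A state at the vertex $v_i$ has density $[\phi]$, where

$$\phi=\Phi_i+\theta+\sum_\nu\xi_\nu\omega_\nu,\qquad\xi_z=V_z+u .$$

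Start at $v_0$ with $\theta=0$, $u=b$, and $\xi_\nu=V_\nu$ for $\nu\ne z$.

We need one further operation. Suppose that $\phi$ and $\phi'$ are states at the same vertex, and that $D=(\phi'-\phi)/2$ satisfies $D(\mathbf X)\ge a$ and the hypotheses of Lemma A.1. A *round trip* of size $a$ on an edge at that vertex consists of the two steps

$$[\phi]\ \longrightarrow\ [\phi+D+\psi+o]\ \longrightarrow\ [\phi'],$$

with the middle density placed at the other endpoint of the edge. The offset $o$ is supplied by Lemma A.1 as a function of $(D,\zeta)$, which will take finitely many values. Up to multiples of $\chi$, the two log ratios are $D\pm(\psi+o)$. Both are at least $3a/4$ at $\mathbf X$.

The cycle has four stages.

1. Move along the path from $v_0$ to $v_q$, increasing $\theta$ by $a=b/(8q)$ at each step.
2. Repeat the following $M'$ times. Increase $\theta$ by $b/(4M')$ through a round trip on $e'$ of size $a=b/(8M')$. Then decrease $u$ by $b/M'$ *without making a comparison*.
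3. Move back from $v_q$ to $v_0$, again increasing $\theta$ by $b/(8q)$ at each step. Now $u=0$, and $\theta$ has some value $\theta^*\le b/2$.
4. Make $M$ round trips on $e$ of size $a=b/(4M)$. Each increases $u$ by $b/M$ and decreases $\theta$ by $\theta^*/M$. Throughout this stage, $\xi_\nu=V_\nu+\eta_\nu\min(u,b-u)$ for $\nu\ne z$.

The final state equals the initial one.

In stages 1 and 3, the log ratios are $a\pm\psi_i$, up to multiples of $\chi$. In stage 2, $D=a$. In stage 4, since $M$ is even,

$$D=\frac1{2M}\Big(b\sum_\nu\pm\omega_\nu-\theta^*\Big),$$

with the plus sign at $z$. Hence $D(\mathbf X)\ge a$, $|D|\le3a$ and $\|D\|_{\beta_e}\le Ct_em^{\beta_e}\le C$. Every step therefore compares a test pair for its edge, with log ratio at least $3a/4$ at $\mathbf X$ in favor of the later density.

*Step 4 : The samples.* Given all the variables above, draw one sample of size $n$ for each position of the cycle, independently. The initial and final states form a single position.

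A position at which $u$ is decreased has two densities, one for the incoming comparison and one for the outgoing comparison. By (10) and (11), the laws of their $n$-samples are at total variation distance at most

$$C\sqrt n\,(b/M')\,m^{-d/2}\le C/A\le1/2$$

for large $A$. At such a position, draw the sample from the normalized minimum of the two laws, which is at most twice either of them. In each comparison, the law of the two samples is then at most four times their law under the test pair.

Evaluate all scores at $\mathbf X$ with the same $U$. Together with the tie-breaking rule, the comparisons come from one linear order. So at least one step *fails*, in the sense that the earlier position wins.

*Step 5 : The probability that a given step fails.* Consider a step of size $a$ on an edge $k$. Its test pair is determined by one of the $\Phi_i$, one value $\zeta$, the coefficients $\xi_\nu$ and, in stage 4, their directions of change.

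Given $\mathbf X$, the data attached to the cells $\nu\ne z$ are independent and identically distributed. The law of the data at $z$ is at most $8$ times their common law. Indeed, $\xi_z$ has density $1/b$ on a subinterval of $[0,2b]$, while any other coefficient, jointly with an upward direction in stage 4, has density at least $1/(8b)$ throughout $[0,2b]$.

Combine this with Step 2 and with the number of possible values of $\zeta$. The conditional law of the test pair, given $\mathbf X$, is then at most $Ca^{-\alpha_k}\Pi$, where $\Pi$ is a measure of mass at most $1$ on test pairs that does not depend on $\mathbf X$. The density of $\mathbf X$ is bounded. Writing $\lambda$ for the log ratio of the later density to the earlier one, we obtain

$$P(\text{the step fails})\le Ca^{-\alpha_k}\int\!\!\int_{\{x_1\le1/2,\ \lambda\ge3a/4\}}P\{\text{the less likely class wins at }\mathbf x\}\,d\mathbf x\,d\Pi\ \le\ \frac{CR_k}{a^{1+\alpha_k}}. \tag{12}$$

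*Step 6 : Summation.* Let $\delta=\max_kn^{\rho_k}R_k$. Stages 1 and 3 have boundedly many steps, of size comparable to $b$. Stage 2 has $O(b/t_{e'})$ steps of size comparable to $t_{e'}$. Stage 4 has $O(b/t_e)$ steps of size comparable to $t_e$. Since some step fails, (12) gives

$$1\le C\delta\left\{\sum_{i=1}^q\frac{n^{-\rho_{k_i}}}{b^{1+\alpha_{k_i}}}+\frac{b\,n^{-\rho_{e'}}}{t_{e'}^{2+\alpha_{e'}}}+\frac{b\,n^{-\rho_e}}{t_e^{2+\alpha_e}}\right\}.$$

Each term of the sum is at most $1$, because $s_{k_i}\ge s$. The last two terms equal $1$ by (4). Hence $\delta\ge c$, which proves (b). The final assertion of the theorem follows by applying (a) and (b) to $\rho/\Lambda(\rho)$.

**Proof of Theorem 4.1 :** Take the complete graph with $\rho_e=r_1$ for every edge. Then $s(e,e')=r_1/\{1+\bar\alpha(e,e')\}$, and (5) says that $\Lambda(\rho)=1$.

If the selected class is not a Bayes class, it has beaten a Bayes class directly. So the $J$-class excess risk is at most $C\sum_eR_e$, and Theorem 3.1(a) gives the upper bound.

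For the lower bound, let $R$ be the maximal excess risk of a class-wise rule. Extend any test pair as in Lemma A.2. At a point with $x_1\le1/2$ and $\lambda\ge3a/4$, the more likely class of the pair is the Bayes class, and every other decision costs at least $ca$. If that class loses the comparison within the pair, it is not selected. The inner integral in (12) is therefore at most $CR/a$. Step 6 now applies with $R$ in place of every $R_k$, and gives $R\ge cn^{-r_1}$. This completes the proof.

## References

[1] Audibert, J.-Y. and Tsybakov, A. B. (2007) Fast learning rates for plug-in classifiers. *Ann. Statist.*, **35**, 608-633.

[2] Balsubramani, A., Dasgupta, S., Freund, Y. and Moran, S. (2019) An adaptive nearest neighbor rule for classification. *Advances in Neural Information Processing Systems*, **32**.

[3] Cai, T. T. and Wei, H. (2021) Transfer learning for nonparametric classification : minimax rate and adaptive classifier. *Ann. Statist.*, **49**, 100-128.

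[4] Deville, J.-C. and Särndal, C.-E. (1992) Calibration estimators in survey sampling. *J. Amer. Statist. Assoc.*, **87**, 376-382.

[5] Friedman, J. H. (1996) Another approach to polychotomous classification. *Tech. Rep., Dept. of Stat., Stanford University*.

[6] Ghosh, A. K. and Chaudhuri, P. (2004) Optimal smoothing in kernel discriminant analysis. *Statistica Sinica*, **14**, 457-483.

[7] Ghosh, A. K., Chaudhuri, P. and Sengupta, D. (2006) Classification using kernel density estimates : multiscale analysis and visualization. *Technometrics*, **48**, 120-132.

[8] Goldberg, P. W. (2006) Some discriminant-based PAC algorithms. *J. Mach. Learn. Res.*, **7**, 283-306.

[9] Hainmueller, J. (2012) Entropy balancing for causal effects. *Political Analysis*, **20**, 25-46.

[10] Hall, P. and Kang, K.-H. (2005) Bandwidth choice for nonparametric classification. *Ann. Statist.*, **33**, 284-306.

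[11] Hjort, N. L. and Jones, M. C. (1996) Locally parametric nonparametric density estimation. *Ann. Statist.*, **24**, 1619-1647.

[12] Impagliazzo, R., Lei, R., Pitassi, T. and Sorrell, J. (2022) Reproducibility in learning. *Proc. 54th ACM Symposium on Theory of Computing*.

[13] Kelsall, J. E. and Diggle, P. J. (1995) Kernel estimation of relative risk. *Bernoulli*, **1**, 3-16.

[14] Kpotufe, S. (2017) Lipschitz density-ratios, structured data, and data-driven tuning. *Proc. 20th International Conference on Artificial Intelligence and Statistics*.

[15] Landau, H. G. (1953) On dominance relations and the structure of animal societies III. *Bull. Math. Biophys.*, **15**, 143-148.

[16] Loader, C. R. (1996) Local likelihood density estimation. *Ann. Statist.*, **24**, 1602-1618.

[17] Long, P. M., Servedio, R. A. and Simon, H. U. (2007) Discriminative learning can succeed where generative learning fails. *Inform. Process. Lett.*, **103**, 131-135.

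[18] Mammen, E. and Tsybakov, A. B. (1999) Smooth discrimination analysis. *Ann. Statist.*, **27**, 1808-1829.
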